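# A Sharp Logarithmic Threshold for the Step-Size Rule of Relaxed Forward–Backward Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how fast the factor $\mu_n\in(0,1)$ in the linesearch-free step-size rule of the relaxed Tseng method may increase to one. The problem is to find a zero, assumed to exist, of the sum of a maximal monotone operator and a monotone Lipschitz operator in a Hilbert space. First, if $\mu_n$ and the relaxation parameters $\theta_n\in(0,1]$ are bounded away from zero, we prove weak convergence under the condition $\liminf_n(1-\mu_n)(1-\theta_n\mu_n)\log^2n>0$. Second, we prove that this condition is necessary for non-decreasing parameters: whenever it fails, there is a monotone complementarity problem on which the iterates do not converge weakly. The critical size of $1-\mu_n$ is thus $1/\log n$ without relaxation and $1/\log^2n$ with any fixed under-relaxation. Third, we obtain the threshold $1/\log^2n$ for the inertial method, under the usual bound linking inertia and relaxation. Finally, for finite-dimensional or strongly monotone problems, we show that the exact condition for the non-inertial method with non-decreasing parameters is $\sum_n(1-\mu_n)=\infty$.

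**Keywords** Variational inclusion · Tseng's method · Adaptive step-size · Relaxation · Inertial method · Counterexample

**Mathematics Subject Classification** 47H05 · 47J25 · 65K15

## 1 Introduction

Let $H$ be a real Hilbert space. This paper concerns the *variational inclusion*

$$\text{find } x^*\in H \text{ with } 0\in(A+B)(x^*) \tag{VI}$$

under the following assumption:

**(H)** $A:H\to2^H$ is maximal monotone, $B:H\to H$ is monotone and $L$-Lipschitz continuous for some $L>0$, and $(A+B)^{-1}(0)\neq\emptyset$.

When $A=N_C$ is the normal cone operator of a closed convex cone $C$, the problem (VI) is a monotone *complementarity problem*.

Tseng's method [15] solves (VI) with step-sizes that either lie in a compact subinterval of $(0,1/L)$ or come from a linesearch. Cholamjiak, Hieu and Cho [6] studied a *relaxed forward–backward splitting method* (RFBSM) that needs neither $L$ nor a linesearch. It relaxes Tseng's step by a parameter $\theta_n\in(0,1]$ and updates the step-size by

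$$\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu_n\|x_n-y_n\|}{\|Bx_n-By_n\|}\right\}.$$

They proved weak convergence when $\inf\theta_n>0$ and $\{\mu_n\}$ stays in a compact subinterval of $(0,1)$. They also treated strongly monotone problems and an inertial version. Every reduction made by this rule is permanent, and a larger $\mu_n$ makes the reduction milder. It is therefore natural to ask whether $\mu_n$ may tend to one.

The convergence theorems known to us keep a fixed gap below one. This is so for the rule with constant $\mu$ [3,18], for its relaxed inertial form [4] and for its extension to uniformly continuous operators [17]. The same holds for the tolerance in the hybrid proximal extragradient framework [1,13,14], which contains Tseng's method. For several other methods, a fixed gap can be replaced by the divergence of a series. Examples are the Krasnosel'skii–Mann iteration [11] and, recently, extended Douglas–Rachford splitting [12]. The basic estimate of [6] suggests the analogous condition $\sum(1-\mu_n)=\infty$.

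In this paper, we show that this guess is correct in finite dimensions but far from correct in general. For non-decreasing $\{\theta_n\}$ and $\{\mu_n\}$, the method (RFBSM) converges weakly on every problem satisfying (H) if and only if

$$\liminf_{n\to\infty}\,(1-\mu_n)(1-\theta_n\mu_n)\log^2n>0. \tag{L}$$

In particular, relaxation changes the order of the threshold. For $\mu_n=1-(\log(n+3))^{-3/2}$, the method always converges with each fixed $\theta\in(0,1)$, but it can fail with $\theta=1$.

The sufficiency proof compares the iterates with exact proximal point sequences. Such comparisons are classical (see [5,10]). Our addition is a counting argument that selects the index from which to compare. For necessity, we prescribe an orbit and obtain an operator by Kirszbraun's theorem, a device used by Genel and Lindenstrauss [7] for nonexpansive mappings. Here the operator must also be monotone and must pass the step-size test at every iteration.

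Section 2 collects the tools. We prove the sufficiency of (L) in Sect. 3 and its necessity in Sect. 4. Section 5 treats the inertial method, and Sect. 6 treats finite-dimensional and strongly monotone problems.

## 2 Preliminaries

We use the terminology of [2]. The resolvent of $A$ is $J_A=(I+A)^{-1}$. Under (H), the operator $T=A+B$ is maximal monotone. The graph of a maximal monotone operator is sequentially closed in the weak–strong topology.

If $C$ is a closed convex cone, then $J_{\lambda N_C}$ is the projection onto $C$, and $\langle v,y\rangle=0$ for $v\in N_C(y)$. A bounded linear operator $S$ is *skew* if $S^*=-S$. In that case $e^{tS}$ is an isometry and $\|(I-S)^{-1}\|\le1$. We put $[t]_+=\max\{t,0\}$, and we write $f\asymp g$ when $f=O(g)$ and $g=O(f)$.

**Lemma 1** [9] *Let $\emptyset\ne\Omega\subset H$. If $\|z_n-x^*\|$ converges for each $x^*\in\Omega$ and all weak cluster points of $\{z_n\}$ lie in $\Omega$, then $\{z_n\}$ converges weakly to a point of $\Omega$.*

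**Lemma 2** [8,16] *A $\tau$-Lipschitz mapping from a subset of a Hilbert space into a Hilbert space has a $\tau$-Lipschitz extension to the whole space.*

**Lemma 3** [2, Lemma 5.31] *If non-negative sequences satisfy $\Xi_{n+1}\le(1+\epsilon_n)\Xi_n-\Psi_n$ and $\sum\epsilon_n<\infty$, then $\{\Xi_n\}$ converges and $\sum\Psi_n<\infty$.*

The next lemma restates the positivity of the Fejér kernel.

**Lemma 4** *For each integer $p\ge1$, there are a skew operator $S_p$ on $\mathbb R^{2p}$ and a unit vector $v_p$ such that $\|S_p\|=1$, $\|S_p^{-1}\|=p$ and $\langle e^{tS_p}v_p,v_p\rangle\ge-1/p$ for all $t\in\mathbb R$.*

*Proof* Identify $\mathbb R^{2p}$ with $\mathbb C^p$. Let $S_p$ multiply the $k$th coordinate by $\mathrm ik/p$, and let the $k$th coordinate of $v_p$ have squared modulus $2(p+1-k)/(p(p+1))$. The inequality follows from

$$p+1+2\sum_{k=1}^p(p+1-k)\cos ks=\Big|\sum_{k=0}^pe^{\mathrm iks}\Big|^2\ge0. \qquad\square$$

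## 3 Relaxed Forward–Backward Splitting Method

We recall the first algorithm of [6], without the upper bound on $\{\mu_n\}$. A quotient with zero denominator is read as $+\infty$.

**Algorithm 1** (The method (RFBSM))

**Initialization:** Take $x_0\in H$, $\lambda_0>0$, $\{\theta_n\}\subset(0,1]$ and $\{\mu_n\}\subset(0,1)$ with $\inf\theta_n>0$ and $\inf\mu_n>0$.

**Iterative Steps:** For $n\ge0$, compute

$$
\begin{aligned}
y_n&=J_{\lambda_nA}(x_n-\lambda_nBx_n),\qquad d_n=x_n-y_n,\\
u_n&=d_n-\lambda_n(Bx_n-By_n),\qquad x_{n+1}=x_n-\theta_nu_n,\\
\lambda_{n+1}&=\min\{\lambda_n,\ \mu_n\|d_n\|/\|Bx_n-By_n\|\}.
\end{aligned}
$$

Note that $u_n\in\lambda_nT(y_n)$. The usual convergence proof rests on $d_n\to0$, which the basic estimate no longer gives when $\mu_n\to1$. The following lemma takes its place.

**Lemma 5** *Let $T$ be maximal monotone with $T^{-1}(0)\neq\emptyset$. Let $z_{n+1}=z_n-h_nu_n$, where $u_n\in\lambda_nT(y_n)$, $h_n\in(0,1]$ and $0<\underline\lambda\le\lambda_n\le\overline\lambda$. Put*

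$$r_n=\|z_n-y_n\|+\|u_n\|,\qquad e_n=\big[h_n^2\|u_n\|^2-2h_n\langle u_n,z_n-y_n\rangle\big]_+.$$

*If*

$$\sum_ne_n<\infty,\qquad\sum_{n\ge2}\frac{r_n^2}{\log^2n}<\infty,\qquad\sum_{n\ge2}\frac{\|u_n\|r_n}{\log n}<\infty, \tag{1}$$

*then $\{z_n\}$ converges weakly to a zero of $T$.*

*Proof* The proof consists of three claims.

**Claim 1** *For $m\le n$, there is a pair $(q,v)$ in the graph of $T$ with $\|v\|\le\|u_m\|/\underline\lambda$ and*

$$\|z_n-q\|^2\le r_m^2+\sum_{k\ge m}e_k+2(\overline\lambda/\underline\lambda)\|u_m\|\sum_{k=m}^nr_k.$$

*Proof of Claim 1.* Put $q_m=y_m$ and $v_m=u_m/\lambda_m$. For $k\ge m$, define

$$q_{k+1}=J_{h_k\lambda_kT}(q_k),\qquad v_{k+1}=\frac{q_k-q_{k+1}}{h_k\lambda_k}\in T(q_{k+1}).$$

Monotonicity gives $\langle v_k-v_{k+1},v_{k+1}\rangle\ge0$, so $\|v_k\|$ is non-increasing. Fix $k$ and write $h=h_k$, $u=u_k$, $d=z_k-y_k$ and $\tilde u=\lambda_kv_{k+1}$. Then

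$$z_{k+1}-q_{k+1}=z_k-q_k-h(u-\tilde u)=(y_k-q_{k+1})+d-hu.$$

Since $\langle u-\tilde u,y_k-q_{k+1}\rangle\ge0$, we get

$$
\begin{aligned}
\|z_{k+1}-q_{k+1}\|^2-\|z_k-q_k\|^2
&\le-2h\langle u-\tilde u,d-hu\rangle-h^2\|u-\tilde u\|^2\\
&=h^2\|u\|^2-2h\langle u,d\rangle+2h\langle\tilde u,d\rangle-h^2\|\tilde u\|^2\\
&\le e_k+2(\overline\lambda/\underline\lambda)\|u_m\|r_k.
\end{aligned}
$$

Sum over $m\le k<n$ and take $(q,v)=(q_n,v_n)$.

**Claim 2** *Let $\varepsilon>0$. For every large $n$, there is an integer $m\in[n/2,n]$ with $r_m<\varepsilon$ and $\|u_m\|\sum_{k=m}^nr_k<\varepsilon$.*

*Proof of Claim 2.* Let $m$ range over the integers from $m_0=\lceil n/2\rceil$ to $n$. By (1),

$$\sum_mr_m^2=o(\log^2n),\qquad\sum_m\|u_m\|r_m=o(\log n). \tag{2}$$

Put $F_m=\log^2n+\sum_{k=m}^nr_k$ and $F_{n+1}=\log^2n$. Suppose that the claim fails for a large $n$. Then each $m$ satisfies $r_m\ge\varepsilon$ or $\|u_m\|\ge\varepsilon/F_m$. In both cases $r_m\ge\varepsilon/F_{m_0}$, and summation gives $F_{m_0}^2\ge\varepsilon n/2$.

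By (2), $r_m\le F_{m+1}$, whence

$$\frac{r_m}{F_m}\ge\frac{r_m}{2F_{m+1}}\ge\frac12\log\frac{F_m}{F_{m+1}}.$$

The indices with $r_m\ge\varepsilon$ contribute at most $\sum_m r_m^2/(\varepsilon\log^2n)\le1$ to $\sum_mr_m/F_m$. Therefore

$$\sum_m\|u_m\|r_m\ge\varepsilon\left(\frac12\log\frac{\sqrt{\varepsilon n/2}}{\log^2n}-1\right)=\left(\frac\varepsilon4+o(1)\right)\log n,$$

contrary to (2).

**Claim 3** *The sequence $\{z_n\}$ converges weakly to a zero of $T$.*

*Proof of Claim 3.* By Claims 1 and 2, the distance from $(z_n,0)$ to the graph of $T$ tends to zero. Hence every weak cluster point of $\{z_n\}$ is a zero of $T$. For each zero $x^*$, we have $\langle u_n,y_n-x^*\rangle\ge0$, and so

$$\|z_{n+1}-x^*\|^2\le\|z_n-x^*\|^2+h_n^2\|u_n\|^2-2h_n\langle u_n,z_n-y_n\rangle. \tag{3}$$

As $\sum e_n<\infty$, the sequence $\|z_n-x^*\|$ converges, and Lemma 1 applies. $\square$

**Theorem 1** *Under* (H) *and* (L), *the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a solution of* (VI).

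*Proof* As in [6], $\{\lambda_n\}$ is non-increasing and bounded below by $\min\{\lambda_0,\inf_n\mu_n/L\}$. Thus the non-negative numbers $\epsilon_n=\lambda_n^2/\lambda_{n+1}^2-1$ are summable. The step-size rule gives $\|d_n-u_n\|^2\le\mu_n^2(1+\epsilon_n)\|d_n\|^2$, and hence

$$2\langle u_n,d_n\rangle\ge\|u_n\|^2+(1-\mu_n-\epsilon_n)\|d_n\|^2. \tag{4}$$

A solution $x^*$ is a fixed point of $J_{\lambda_nA}(I-\lambda_nB)$. This and the Lipschitz continuity of $B$ yield

$$\|d_n\|\le(2+\lambda_0L)\|x_n-x^*\|,\qquad\|u_n\|\le(1+\lambda_0L)\|d_n\|. \tag{5}$$

Inequality (3) uses only monotonicity, so it holds with $z_n=x_n$ and $h_n=\theta_n$. By (3)–(5) and Lemma 3, $\|x_n-x^*\|$ converges and

$$\sum_n\big[(1-\theta_n)\|u_n\|^2+(1-\mu_n)\|d_n\|^2\big]<\infty. \tag{6}$$

We now check (1). By (4), $e_n\le\epsilon_n\|d_n\|^2$, which is summable. Set

$$\eta_n=\sqrt{(1-\mu_n)(1-\theta_n\mu_n)}.$$

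Condition (L) says that $1/\log n=O(\eta_n)$. Moreover, $r_n=O(\|d_n\|)$, $\eta_n^2\le1-\mu_n$ and

$$2\eta_n\|u_n\|\|d_n\|\le\big[(1-\theta_n)+(1-\mu_n)\big]\|u_n\|^2+(1-\mu_n)\|d_n\|^2.$$

So the other two series in (1) converge by (5) and (6). Lemma 5 gives the result. $\square$

## 4 Sharpness of the Logarithmic Condition

**Theorem 2** *Let $\{\theta_n\}\subset(0,1]$ and $\{\mu_n\}\subset(0,1)$ be non-decreasing, and suppose that* (L) *fails. For every $\varepsilon\in(0,1]$, there exist a separable Hilbert space $H$, a closed convex cone $C$, a monotone $(1+\varepsilon)$-Lipschitz operator $B$ with $B0=0$, and $x_0\in H$ with the following property. Algorithm 1 with $A=N_C$ and $\lambda_0=1$ has $\lambda_n=1$ for all $n$, and neither $\{x_n\}$ nor $\{y_n\}$ converges weakly.*

The idea is to regard $\|x_n\|^2$ as an energy. Infinitely often, a fixed share of it is brought to one fixed coordinate. In between, it is stored in new coordinates that rotate so slowly that waiting until a distant iteration $N$ costs almost nothing. To retrieve it, we speed up the rotation in about $\log N$ stages. The step-size test forces a loss proportional to $\eta_N$ at each stage, and we choose $N$ with $\eta_N\log N$ very small.

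We first construct this motion in continuous time. Put $t_0=0$ and $t_{n+1}=t_n+\theta_n$.

**Lemma 6** *There is an absolute constant $K$ with the following property. Let $\{\theta_n\}$, $\{\mu_n\}$ be as in Theorem 2, and let $c,\bar\kappa\in(0,1/10]$. Then there exist a separable Hilbert space $\mathcal K$, a closed convex cone $P\subset\mathcal K$, a skew operator $S$ with $\|S\|\le\bar\kappa$, and smooth functions*

$$X,Y:[0,\infty)\to\mathcal K,\qquad a:[0,\infty)\to(0,1],\qquad\kappa:[0,\infty)\to(0,\bar\kappa]$$

*such that:*

(i) *on every interval of length at most one, the mean values $\bar Y$ of $Y$ and $\bar U$ of $-X'$ satisfy $\bar U-S\bar Y\in N_P(\bar Y)$;*

(ii) *$\|X-Y\|\le2ca$, $\ \|X'\|+\|Y'\|+|a'|\le K\kappa a$, $\ |a''|\le K\kappa^2a$ and $0\le-\kappa'\le K\kappa^2$;*

(iii) *for every $\Lambda>0$ and all sufficiently large $n$, the function $\mathcal E=\|X\|^2+a^2$ satisfies*

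$$-\mathcal E'\ge\Lambda\big[(1-\theta_n)\kappa^2+1-\mu_n\big]a^2\quad\text{on }[t_n,t_{n+1}];$$

(iv) *$\liminf_{t\to\infty}a(t)=0<\limsup_{t\to\infty}a(t)$, and one coordinate of $Y$ equals $ca$.*

*Proof* Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. All implicit constants in this proof are absolute. Let $p_0\ge1/c$ be a sufficiently large integer, and put $p_j=2^jp_0$ and

$$\Phi_n(\nu)=(1-\theta_n)\nu+(1-\mu_n)/\nu.$$

*Choice of parameters.* Starting from $\nu_0=\bar\kappa$, we choose integers $m_j\ge j+2$ and numbers $\nu_j\in[2^{1-m_j},\nu_{j-1}]$, $j\ge1$, such that

$$\Phi_n(\nu_j)\le p_j^{-5}/m_j\quad\text{for all }n\ge2^{m_j}. \tag{7}$$

To do so, take $N=2^m\ge2/\nu_{j-1}$ and

$$\nu_j=\max\left\{\frac2N,\ \nu_{j-1}\sqrt{\frac{1-\mu_N}{1-\theta_N\mu_N}}\right\}.$$

For $n\ge N$, we have $\Phi_n(\nu_j)\le\Phi_N(\nu_j)\le2/N+2\eta_N/\nu_{j-1}$. Since $\{\eta_n\}$ is non-increasing and (L) fails, $\liminf_m m\,\eta_{2^m}=0$. Hence a suitable large $m=m_j$ gives (7).

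Time is divided into consecutive *cycles* $j=1,2,\dots$. In cycle $j$, write $p=p_j$ and $m=m_j$. For $0\le k\le m$, put

$$b_k=2^{k-m},\qquad\kappa^{(k)}=\max\{\nu_j,2^{-[k-1]_+}\nu_{j-1}\},\qquad\omega_k=\kappa^{(k)}b_k,$$

$$\beta_k=p^{-4}(2^{-k}+1/m),\qquad\gamma_k=\beta_k\omega_kb_k,\qquad\ell_k=p^3/(\omega_kb_k).$$

Each of these quantities changes by a factor of at most four from $k$ to $k+1$. Also, $\kappa^{(0)}=\kappa^{(1)}=\nu_{j-1}$ and $\kappa^{(m)}=\nu_j$. Let $\beta$ be the last of the numbers $\beta_k$ of the preceding cycle, with $\beta=p^{-4}$ if $j=1$. Thus $\beta=O(p^{-4})=O(\beta_0)$.

The cycle starts with a value $a=a^{(0)}\in[3/4,1]$, where $a^{(0)}=1$ for $j=1$. Claim 1 below justifies this range inductively. Put $\sigma=\arctan c$ and

$$a^{(i+1)}=a^{(i)}e^{-3\beta}\cos\sigma,\qquad r_i=a^{(i)}e^{-3\beta}\sin\sigma=c\,a^{(i+1)}.$$

Let $q$ be the first index with $a^{(q)}\le b_0$. Then $a^{(q)}\ge b_0/2$.

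*The space.* Cycle $j$ uses $q$ new *cells* $\mathbb R\times\mathbb R^{2p}$, indexed by $0\le i<q$, and $m$ new *planes* $\mathbb R^2$, indexed by $1\le k\le m$. Let $\mathcal K$ be the Hilbert sum of the cells and planes of all cycles. With the notation of Lemma 4, define the unit vector

$$g=(g_0,g_1)=\big(\sqrt{2/p},\ \sqrt{1-2/p}\;v_p\big).$$

The cone $P$ is given by the constraint $\langle\cdot,g\rangle\ge0$ in each cell. The operator $S$ acts as $0\oplus\omega_0S_p$ in each cell and as $\omega_kS_1$ in plane $k$. The components of $X$ and $Y$ vanish until they are first used. After their cycle, they stay constant. Each cycle has three phases.

*Phase 1.* Here $\kappa=\nu_{j-1}$, and there are $q$ periods of length $3/\kappa$. Let $s$ denote $\kappa$ times the time elapsed since the start of period $i$. During that period, set

$$a=a^{(i)}e^{-\beta s}\cos(\sigma\chi(s)).$$

The components in cell $i$ are

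$$X^i=a^{(i)}e^{-3\beta}\sin(\sigma\chi(s))\,g,\qquad Y^i=0\qquad(s\le2). \tag{8}$$

At all later times, they are

$$X^i=r_i\big(g_0,\ \varrho\,e^{-\omega_0\phi_iS_p}g_1\big),\qquad Y^i=\phi_i'X^i-\frac{r_i\varrho'}{\omega_0}\big(0,\ S_p^{-1}e^{-\omega_0\phi_iS_p}g_1\big). \tag{9}$$

Here $\phi_i=0$ at $s=2$ and $\phi_i'=\chi(s-2)$, so $\phi_i'=1$ after period $i$. The function $\varrho$ is common to all cells of the cycle and equals $1$ in Phase 1. Put

$$\rho_0=\varrho\,\|g_1\|\Big(\sum_{i<q}r_i^2\Big)^{1/2}. \tag{10}$$

*Phase 2.* This phase has length $1/\kappa$, still with $\kappa=\nu_{j-1}$. With $s\in[0,1]$ the rescaled elapsed time, let

$$a'/a=-\beta\kappa(1-\chi(s))-\gamma_0\chi(s),\qquad\varrho'/\varrho=-\gamma_0\chi(s).$$

Write the final value of $(\rho_0,a)$ as $R_0(\cos\vartheta_0,\sin\vartheta_0)$ with $0<\vartheta_0<\pi/2$.

*Phase 3.* Put $\vartheta_k=\pi b_k/2$ for $1\le k\le m$. There are $m$ periods, of lengths $\ell_0,\dots,\ell_{m-1}$. In period $k$, let $\chi_k$ be the value of $\chi$ at the elapsed fraction of the period, and set

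$$(\kappa,\gamma,\vartheta)=(1-\chi_k)(\kappa^{(k)},\gamma_k,\vartheta_k)+\chi_k(\kappa^{(k+1)},\gamma_{k+1},\vartheta_{k+1}).$$

Let $R'=-\gamma R$, with $R=R_0$ at the start of the phase. In period $k$, define

$$a=R\sin\vartheta,\qquad\rho_k=R\cos\vartheta\cos\frac{\pi\chi_k}2,\qquad\rho_{k+1}=R\cos\vartheta\sin\frac{\pi\chi_k}2,$$

and let the other amplitudes among $\rho_0,\dots,\rho_m$ be zero. Through (10), $\rho_0$ determines $\varrho$. The components in plane $k$ are

$$X=\rho_ke^{-\omega_ktS_1}v_1,\qquad Y=X-\frac{\rho_k'}{\omega_k}S_1^{-1}e^{-\omega_ktS_1}v_1. \tag{11}$$

At the end of the cycle, all amplitudes vanish, $X=Y$, $a=R$, $\kappa=\nu_j$ and $a'=-\beta_m\kappa a$. The logarithmic derivatives of $a$ and of the nonzero amplitudes match at every junction. Since $\chi$ is flat at $0$ and $1$, all pieces join smoothly.

**Claim 1** *Every cycle starts with $a\in[3/4,1]$. Moreover, $1/2\le R\le1$, $\vartheta_0\asymp b_0$, $0\le\varrho\le1$, and the coefficient of $\varrho$ in* (10) *is $\asymp1$.*

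*Proof of Claim 1.* Suppose that $a^{(0)}\in[3/4,1]$. We have

$$0\le(a^{(0)})^2-(a^{(q)})^2-\sum_{i<q}r_i^2=(1-e^{-6\beta})\sum_{i<q}(a^{(i)})^2\le\frac{6\beta}{\sin^2\sigma}=O(p^{-2}).$$

As $a^{(q)}\le b_0\le1/8$ and $\|g_1\|^2=1-2/p$, the coefficient in (10) is $\asymp1$. In Phase 2, $a$ and $\varrho$ decrease by factors $1-O(p^{-4})$. In Phase 3,

$$\int\gamma\,dt=O\Big(\sum_{k<m}\gamma_k\ell_k\Big)=O\Big(\frac1p\sum_{k<m}(2^{-k}+1/m)\Big)=O(1/p).$$

Hence $a^{(0)}-O(1/p)\le R\le a^{(0)}$ throughout Phase 3. Since $\sum_{j\ge1}1/p_j=1/p_0$, the bounds on $a^{(0)}$ and $R$ follow by induction when $p_0$ is large.

Finally, $\sin\vartheta_0\asymp b_0$ and $\sin\vartheta_0\le2b_0$, so $\vartheta_0\le\pi b_0=\vartheta_1$. Thus $\varrho$ is non-increasing from $1$ to $0$.

**Claim 2** *The estimates in* (ii) *hold, with $\|X-Y\|\le ca$.*

*Proof of Claim 2.* In period $i$ of Phase 1, we have $a\ge a^{(i+1)}\ge\max\{a^{(i)},b_0\}/2$. The curves $X$ and $Y$ differ only in cell $i$. There $\|X^i-Y^i\|\le r_i\le ca$, and both derivatives are $O(\kappa a)$. The earlier cells move with total speed at most $\omega_0=\kappa b_0\le2\kappa a$.

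Now consider period $k$ of Phase 3, or Phase 2 with $k=0$. Here $a\asymp b_k$ and $\kappa a\asymp\omega_k$. Since $\gamma_k\le1/\ell_k\le\omega_k\le\kappa^{(k)}$, each active amplitude $\rho$ satisfies

$$|\rho'|=O(1/\ell_k),\qquad|\rho''|=O(\kappa/\ell_k). \tag{12}$$

By (9)–(11) and $\|S_p^{-1}\|=p$,

$$\|X-Y\|=O\Big(\frac p{\omega_k\ell_k}\Big)=O(a/p^2),\qquad\|X'\|=O(\omega_k),$$

$$\|X'-Y'\|=O\Big(\frac1{\ell_k}+\frac{p\kappa}{\omega_k\ell_k}\Big)=O(\kappa a).$$

The first quantity is at most $ca$ for large $p_0$. The bounds on $a'$ and $a''$ are immediate in Phases 1 and 2. In Phase 3, we have $a'=O(b_k/\ell_k)$, $a''=O(b_k/\ell_k^2)$ and $0\le-\kappa'=O(\kappa/\ell_k)$, which suffices.

**Claim 3** *Property* (i) *holds.*

*Proof of Claim 3.* Differentiation shows that the components (9) and (11) satisfy $-X'=SY$. This settles the planes. For (9), Lemma 4 gives $\langle X^i,g\rangle\ge r_i/p$, so

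$$\langle Y^i,g\rangle\ge r_i\big(\phi_i'/p-p|\varrho'|/\omega_0\big).$$

If $\varrho'\ne0$, then $\phi_i'=1$, and $|\varrho'|=O(\omega_0/p^3)$ by (12). Thus $\langle Y^i,g\rangle\ge0$ at all times when $p_0$ is large.

The identity $-X'=SY$ can fail in cell $i$ only while $0<s<1$ in (8). An interval of length at most one that meets these times lies in $\{s\le2\}$. On such an interval, $Y^i=0$ and $-(X^i)'$ is a non-positive multiple of $g$. Its mean is therefore normal to the half-space at $0$. On any other interval, the mean of $-X'-SY$ in cell $i$ is zero.

**Claim 4** *Property* (iii) *holds.*

*Proof of Claim 4.* In period $i$ of Phase 1,

$$-\frac{d\mathcal E}{ds}=2\beta a^2+(a^{(i)})^2(e^{-2\beta s}-e^{-6\beta})\frac d{ds}\sin^2(\sigma\chi(s))\ge2\beta a^2.$$

In Phase 2,

$$-\mathcal E'=2\beta\kappa(1-\chi)a^2+2\gamma_0\chi\,(a^2+\rho_0^2).$$

In Phase 3, $-\mathcal E'=2\gamma R^2$. Consequently, $-\mathcal E'/(\kappa a^2)$ is at least an absolute positive multiple of $\beta$ in Phases 1 and 2, and of $\beta_k$ in period $k$ of Phase 3.

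Let $t\in[t_n,t_{n+1}]$. If $t$ comes after period $0$ of Phase 3 of cycle $j$, then $n+1\ge t\ge\ell_0\ge4^{m_j}$. So (7) is available for $\nu_j$ from then on.

Now let $t$ lie in a cycle $j\ge2$. Up to the end of period $0$ of Phase 3, we have $\kappa=\nu_{j-1}$, and (7) gives

$$\Phi_n(\kappa)=O(\beta/p)=O(\beta_0/p).$$

In period $k\ge1$, we have $\nu_j\le\kappa\le\nu_j+2^{1-k}\nu_{j-1}$, so

$$\Phi_n(\kappa)\le\Phi_n(\nu_j)+2^{1-k}\Phi_n(\nu_{j-1})=O(\beta_k/p).$$

Thus $p_j\Phi_n(\kappa)\kappa a^2=O(-\mathcal E')$ throughout cycle $j$. Since $p_j\to\infty$, (iii) follows.

Finally, $a\ge3/4$ at the start of each cycle, while $a\le2^{-m_j}$ at the end of Phase 1. Add one more coordinate, unconstrained and with $S=0$, in which $X=0$ and $Y=ca$. This preserves (i)–(iii) and gives (iv). $\square$

*Proof of Theorem 2* Put $\tau=\varepsilon/4$. Apply Lemma 6 with $c=\tau/10$ and $\bar\kappa=M^{-2}\le\tau$, where $M$ is large. Implicit constants may now depend on $\varepsilon$ and $\theta_0$, but not on $M$ or $n$.

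Write $a_n=a(t_n)$, $\kappa_n=\kappa(t_n)$ and $X_n=X(t_n)$. Let $Y_n$ and $U_n$ be the means of $Y$ and $-X'$ over $[t_n,t_{n+1}]$. By (i),

$$U_n-SY_n\in N_P(Y_n),\qquad\langle U_n,Y_n\rangle=0. \tag{13}$$

By (ii), $a$ and $\kappa$ vary by factors $1+O(\kappa_n)$ on $[t_n,t_{n+2}]$. The vectors $U_n$, $X_{n+1}-X_n$, $Y_{n+1}-Y_n$ and $Y_n-Y(t_n)$ are all $O(\kappa_na_n)$. Hence, for large $M$, the vectors

$$Q_n=\tau^{-1}\big[U_n-(I-S)(X_n-Y_n)\big] \tag{14}$$

satisfy $\|Q_n\|\le a_n/2$ and $Q_{n+1}-Q_n=O(\kappa_na_n)$. It follows that

$$\xi_n=\big(\tfrac34a_n^2-\|Q_n\|^2\big)^{1/2}\in[a_n/2,a_n],\qquad\xi_{n+1}-\xi_n=O(\kappa_na_n).$$

To separate different iterations, we use the curve $\Gamma(s)=(2/\pi)^{1/4}e^{-(\cdot-s)^2}$ in $L^2(\mathbb R)$. It satisfies

$$\langle\Gamma(s),\Gamma(s')\rangle=e^{-(s-s')^2/2},\qquad\|\Gamma'\|=1,\qquad\|\Gamma''\|=\sqrt3.$$

Let $s_0=0$ and $s_{n+1}=s_n+M\theta_n\kappa_n$. In $\mathcal W=\mathcal K\times\mathbb R\times L^2(\mathbb R)$, define

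$$W_n=\big(Q_n,\xi_n,\tfrac12a_n\Gamma(s_n)\big),\qquad G_n=\big(0,0,\tfrac M2\kappa_na_n\Gamma'(s_n)\big),\qquad V_n=\frac{W_n-W_{n+1}}{\theta_n}.$$

Then $\|W_n\|=a_n$. Since $M^2\kappa_n\le1$, Taylor's formula gives

$$V_n=-G_n+O(\kappa_na_n). \tag{15}$$

Define $E:\mathcal W\to\mathcal K$ by $E(Q,\xi,f)=\tau Q$, and put $Z_n=V_n+E^*(I-S)^{-1}U_n$.

**Claim 1** *For large $M$, there is a $\tau$-Lipschitz mapping $Z:\mathcal W\to\mathcal W$ with $Z(0)=0$ and $Z(W_n)=Z_n$ for all $n$.*

*Proof of Claim 1.* For $n<k$, put $\hat a=\max\{a_n,a_k\}$ and $\Delta=\min\{1,s_k-s_n\}$. Then $\Delta\ge M\theta_0\kappa_n$. Comparing the last components, and then the norms, we obtain

$$\|W_n-W_k\|\ge\tfrac12\hat a\sqrt{1-e^{-(s_k-s_n)^2}}\ge\tfrac14\hat a\Delta,\qquad\|W_n-W_k\|\ge|a_n-a_k|.$$

The difference $\kappa_n-\kappa_k\ge0$ is at most $\bar\kappa$. It is also $O(\sum_{n\le i<k}\kappa_i^2)=O(\bar\kappa(s_k-s_n))$, and so it is $O(\bar\kappa\Delta)$. Moreover, $\|\Gamma'(s_n)-\Gamma'(s_k)\|\le2\Delta$. Therefore

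$$\|G_n-G_k\|=O\big(M\bar\kappa(\hat a\Delta+|a_n-a_k|)\big)=O(1/M)\|W_n-W_k\|.$$

By (15), both $Z_n+G_n$ and $Z_k+G_k$ are $O(\kappa_n\hat a)=O(\hat a\Delta/M)$. Thus

$$\|Z_n-Z_k\|=O(1/M)\|W_n-W_k\|.$$

Also, $\|Z_n\|=O(M\kappa_na_n)=O(1/M)\|W_n\|$. Fix $M$ large and apply Lemma 2.

On $\mathcal K\times\mathcal W$, set $C=P\times\{0\}$ and

$$B(X,W)=\big(SX-EW,\ E^*X+W-Z(W)+E^*(I-S)^{-1}EW\big).$$

**Claim 2** *The operator $B$ is monotone and $(1+\varepsilon)$-Lipschitz, and $B0=0$. At the point $(X_n,W_n)$ with step-size one, Algorithm 1 computes $y_n=(Y_n,0)$ and $u_n=(U_n,V_n)$.*

*Proof of Claim 2.* The linear mapping $(X,W)\mapsto(SX-EW,E^*X)$ is skew, with norm at most $2\tau$. The rest of $B$ acts on $W$ alone, as the identity plus a $2\tau$-Lipschitz mapping vanishing at $0$. As $2\tau<1$ and $4\tau=\varepsilon$, the first assertion follows.

By (14), the first component of $(I-B)(X_n,W_n)$ is $Y_n+U_n-SY_n$. By (13), its projection onto $P$ is $Y_n$. Thus $y_n=(Y_n,0)$. Using (14) again, we find that the two components of $u_n$ are

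$$(I-S)(X_n-Y_n)+EW_n=U_n$$

and

$$Z_n-E^*\big[X_n-Y_n+(I-S)^{-1}EW_n\big]=Z_n-E^*(I-S)^{-1}U_n=V_n.$$

**Claim 3** *With $d_n=(X_n-Y_n,W_n)$, we have, for all large $n$,*

$$\Theta_n:=\mu_n^2\|d_n\|^2-\|d_n-u_n\|^2\ge0.$$

*Proof of Claim 3.* By (13),

$$\Theta_n=2\langle U_n,X_n\rangle+2\langle V_n,W_n\rangle-\|u_n\|^2-(1-\mu_n^2)\|d_n\|^2. \tag{16}$$

We have $(X_{n+1},W_{n+1})=(X_n,W_n)-\theta_nu_n$ and $\|(X_n,W_n)\|^2=\mathcal E(t_n)$. Hence

$$\Theta_n=\frac{\mathcal E(t_n)-\mathcal E(t_{n+1})}{\theta_n}-(1-\theta_n)\|u_n\|^2-(1-\mu_n^2)\|d_n\|^2.$$

Now $\|u_n\|=O(M\kappa_na_n)$ and $\|d_n\|=O(a_n)$. The claim follows from (iii), with $\Lambda$ a sufficiently large multiple of $M^2$.

When $\lambda_n=1$, the inequality $\Theta_n\ge0$ means exactly that $\lambda_{n+1}=1$. To secure it for the finitely many remaining indices, append an unconstrained real coordinate $\zeta$ on which $B$ acts as multiplication by $b=\mu_0/2$. With step-size one, this coordinate obeys

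$$\zeta_{n+1}=(1-\theta_nb(1-b))\zeta_n,$$

and it adds $(\mu_n^2-b^2)b^2\zeta_n^2$ to $\Theta_n$. For large $\zeta_0$, we thus have $\Theta_n\ge0$ for every $n$.

By induction, Algorithm 1 started at $(X_0,W_0,\zeta_0)$ has $\lambda_n=1$ and $x_n=(X_n,W_n,\zeta_n)$. The coordinate $\xi_n$ of $x_n$ is $\asymp a_n$, and by (iv) so is one coordinate of $y_n$. Since $\liminf a_n=0<\limsup a_n$, neither sequence converges weakly. $\square$

For constant relaxation, Theorems 1 and 2 give the following.

**Corollary 1** *Let $\{\mu_n\}\subset(0,1)$ be non-decreasing and let $\theta_n=\theta$. Algorithm 1 converges weakly to a solution for all problems satisfying* (H) *and all $x_0,\lambda_0$ if and only if*

$$\liminf_{n\to\infty}(1-\mu_n)\log n>0\quad\text{when }\theta=1,$$

$$\liminf_{n\to\infty}(1-\mu_n)\log^2n>0\quad\text{when }0<\theta<1.$$

**Remark 1** Theorem 1 also holds for the prescribed step-sizes $\lambda_n=\mu_n/L$, because (4) is then valid with $\epsilon_n=0$. Theorem 2 concerns the adaptive rule, and its example satisfies only $\lambda_nL\le1+\varepsilon$. We do not know whether (L) is necessary for these prescribed step-sizes.

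## 5 Inertial Relaxed Forward–Backward Splitting Method

We now allow a variable factor $\mu_n$ in the second algorithm of [6]. Condition (17) below is the parameter condition of [6] evaluated at $\mu=1$. It also agrees with the bound in [4] at $\mu=1$.

**Algorithm 2** (The inertial method)

**Initialization:** Take $x_{-1},x_0\in H$, $\lambda_0>0$, $\{\mu_n\}\subset(0,1)$ with $\inf\mu_n>0$, and $\theta\in(0,1)$, $\alpha\in[0,1)$ with

$$\frac{1-\theta}\theta>\frac{\alpha(1+\alpha)}{(1-\alpha)^2}. \tag{17}$$

**Iterative Steps:** Put $w_n=x_n+\alpha(x_n-x_{n-1})$. Compute $y_n,d_n,u_n,\lambda_{n+1}$ as in Algorithm 1, with $w_n$ in place of $x_n$. Set $x_{n+1}=w_n-\theta u_n$.

**Theorem 3** (1) *Under* (H), *if $\liminf(1-\mu_n)\log^2n>0$, then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to a solution of* (VI).

(2) *If $\{\mu_n\}$ is non-decreasing and $\liminf(1-\mu_n)\log^2n=0$, then the conclusion of Theorem 2 holds for Algorithm 2, with suitable $x_{-1},x_0$.*

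*Proof* Put $h=\theta/(1-\alpha)$ and $\beta=\alpha^2/(1-\alpha)$. Then (17) reads $h(1+2\beta)<1$. In particular, $h<1$.

(1) Let $\delta_n=x_n-x_{n-1}$ and $z_n=w_n+\beta\delta_n$. Direct computation gives

$$\delta_{n+1}=\alpha\delta_n-(1-\alpha)hu_n,\qquad z_{n+1}=z_n-hu_n.$$

Relations (4) and (5) hold with $w_n$ in place of $x_n$. From (4) and $2h|\langle u_n,\delta_n\rangle|\le h^2\|u_n\|^2+\|\delta_n\|^2$, we obtain

$$
\begin{aligned}
h^2\|u_n\|^2-2h\langle u_n,z_n-y_n\rangle\le{}&-h\big(1-h(1+\beta)\big)\|u_n\|^2+\beta\|\delta_n\|^2\\
&-h(1-\mu_n-\epsilon_n)\|d_n\|^2.
\end{aligned}\tag{18}
$$

By convexity,

$$\|\delta_{n+1}\|^2-\|\delta_n\|^2\le(1-\alpha)\big(h^2\|u_n\|^2-\|\delta_n\|^2\big).$$

Choose $\beta'>\beta$ with $h(1+\beta+\beta')<1$. For a solution $x^*$, put

$$\Xi_n=\|z_n-x^*\|^2+\frac{\beta'}{1-\alpha}\|\delta_n\|^2.$$

Combining the preceding inequalities with (3), we find a constant $c>0$ such that

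$$\Xi_{n+1}\le\Xi_n+\epsilon_n\|d_n\|^2-c\big(\|u_n\|^2+\|\delta_n\|^2+(1-\mu_n)\|d_n\|^2\big).$$

By (5), $\|d_n\|^2=O(\Xi_n)$. Lemma 3 shows that $\{d_n\}$ is bounded and that the expression in parentheses is summable.

Now (18) gives the first condition in (1). The second follows from $r_n\le\|d_n\|+\beta\|\delta_n\|+\|u_n\|$ and the hypothesis on $\mu_n$. The third then follows from the Cauchy–Schwarz inequality. Thus Lemma 5 applies, and $x_n-z_n\to0$ finishes this part.

(2) Repeat the construction of Theorem 2 for the constant sequence $\theta_n=h$, for which (L) fails. Constants may now also depend on $\alpha$. We keep $Y_n$ and $U_n$, and we change the definitions of $X_n$ and $V_n$. First, set

$$\delta_0^X=0,\qquad\delta_{n+1}^X=\alpha\delta_n^X-\theta U_n,\qquad X_n=X(t_n)-\beta\delta_n^X.$$

With $Q_n,\xi_n,W_n$ given by the same formulas as before, set

$$\delta_0^W=W_1-W_0,\qquad(1+\alpha)\delta_{n+1}^W=\alpha\delta_n^W+W_{n+1}-W_n,\qquad V_n=\frac{\alpha\delta_n^W-\delta_{n+1}^W}\theta.$$

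Define $w_n=(X_n,W_n)$, $\delta_n=(\delta_n^X,\delta_n^W)$, $x_n=w_n-\alpha\delta_n$ and $x_{-1}=x_0-\delta_0$. Substitution gives

$$x_{n+1}-x_n=\delta_{n+1},\qquad x_{n+1}=w_n-\theta(U_n,V_n).$$

We use the following fact, which is immediate by induction. Suppose that $\psi_n>0$ and $\psi_{n+1}/\psi_n\ge(1+\alpha)/2$. Then

$$f_0=O(\psi_0),\quad\|f_{n+1}\|\le\alpha\|f_n\|+O(\psi_n)\quad\Longrightarrow\quad f_n=O(\psi_n). \tag{19}$$

For large $M$, both $\psi_n=\kappa_na_n$ and $\psi_n=(M\kappa_na_n)^2$ qualify.

By (19), $\delta_n^X=O(\kappa_na_n)$. Hence the estimates for $Q_n$ and $\xi_n$ persist, and $W_{n+1}-W_n=hG_n+O(\kappa_na_n)$. Also,

$$G_{n+1}-G_n=O(M^2\kappa_n^2a_n)=O(\kappa_na_n).$$

Applying (19) to $f_n=\delta_n^W-hG_n$, we get $\delta_n^W=hG_n+O(\kappa_na_n)$, so (15) persists as well. Claims 1 and 2 in the proof of Theorem 2 therefore hold unchanged, and so does (16).

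It remains to estimate $\Theta_n$. Put $\psi_n=(M\kappa_na_n)^2$ and $D_n=(a_{n+1}^2-a_n^2)/2$. From $\|W_n\|=a_n$ and the bounds on $a'$ and $a''$, we have

$$\langle W_{n+1}-W_n,W_n\rangle=D_n+O(\psi_n),\qquad D_{n+1}-D_n=O(\psi_n).$$

Thus $f_n=\langle\delta_n^W,W_n\rangle-D_n$ satisfies $f_0=O(\psi_0)$ and $(1+\alpha)f_{n+1}=\alpha f_n+O(\psi_n)$. By (19), $f_n=O(\psi_n)$, which yields

$$\langle V_n,W_n\rangle=-D_n/h+O(\psi_n).$$

Moreover,

$$2\langle U_n,X_n\rangle=\frac{\|X(t_n)\|^2-\|X(t_{n+1})\|^2}h+O(\psi_n).$$

Inserting these into (16), we obtain

$$\Theta_n=\frac{\mathcal E(t_n)-\mathcal E(t_{n+1})}h+O\big((M^2\kappa_n^2+1-\mu_n)a_n^2\big).$$

Since $h<1$, Lemma 6(iii) gives $\Theta_n\ge0$ for all large $n$.

Append the coordinate $\zeta$ as before. Each extrapolated value $\zeta_n+\alpha(\zeta_n-\zeta_{n-1})$ is a nonzero linear form in $(\zeta_{-1},\zeta_0)$. This is clear for $\alpha=0$, and for $\alpha>0$ it holds because the two-term recursion is invertible. Choose the initial pair outside finitely many lines and scale it up. Then $\Theta_n\ge0$ for all $n$, so Algorithm 2 follows the prescribed orbit.

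Finally, the $\xi$-coordinate of $x_n$ is $\xi_n+O(a_n/M)\asymp a_n$, and the $\mathcal K$-component of $y_n$ is still $Y_n$. Hence neither sequence converges weakly. $\square$

## 6 Finite-Dimensional and Strongly Monotone Problems

The logarithmic threshold disappears in finite dimensions, and also under the strong monotonicity assumption considered in [6].

**Theorem 4** (1) *Assume* (H), *and assume that $H$ is finite-dimensional or that $B$ is strongly monotone. If $\sum(1-\mu_n)=\infty$, then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to a solution of* (VI).

(2) *Let $\{\theta_n\}$ and $\{\mu_n\}$ be non-decreasing with $\sum(1-\mu_n)<\infty$. Then there is a problem on $\mathbb R$ satisfying* (H), *with $B$ strongly monotone and $1$-Lipschitz, on which Algorithm 1 with $x_0=\lambda_0=1$ converges to a point that is not a solution.*

*Proof* (1) The derivation of (6) did not use (L). By (5) and (6), $d_n\to0$ and $u_n\to0$ along a subsequence. In finite dimensions, a further subsequence of $\{x_n\}$ converges, and its limit $x^*$ is a solution because $u_n\in\lambda_nT(y_n)$. If $B$ is $\gamma$-strongly monotone, then $\gamma\|y_n-x^*\|\le\|u_n\|/\lambda_n$ for the solution $x^*$, so the subsequence converges to $x^*$. In both cases $\lim\|x_n-x^*\|$ exists, and hence it is zero.

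(2) Put $f_0=1-\mu_0$, choose $b\in(f_0,1)$, and let $q=(1-b\theta_0)/(1-f_0\theta_0)\in(0,1)$. Define

$$f_{n+1}=\max\{1-\mu_{n+1},qf_n\},\qquad x_{n+1}=(1-\theta_nf_n)x_n.$$

The sequence $\{f_n\}$ is non-increasing and summable, so $x_n$ decreases to some $x_\infty>0$. Let $G(x_n)=f_nx_n$. Extend $G$ affinely on each $[x_{n+1},x_n]$, by zero on $(-\infty,x_\infty]$, and by a constant on $[1,\infty)$. Then $G$ is continuous. Its slope on $[x_{n+1},x_n]$ is non-negative and at most

$$\frac{1-q(1-\theta_nf_n)}{\theta_n}\le\frac{1-q}{\theta_0}+qf_0=b.$$

Hence $B=I-G$ is $1$-Lipschitz and $(1-b)$-strongly monotone.

Take $A=N_{\{0\}}$, so that the only solution is $0$. At $x_n$ with step-size one, we have $y_n=0$, $u_n=f_nx_n$ and

$$|Bx_n-By_n|=(1-f_n)x_n\le\mu_n|x_n-y_n|.$$

Therefore $\lambda_n=1$ for all $n$, and Algorithm 1 generates the sequence $x_n\to x_\infty\ne0$. $\square$
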